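\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bi}{\mathbf i}
\newcommand{\sN}{\mathsf N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\spn}[1]{\lVert #1\rVert_{\rm sp}}
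\newcommand{\fro}[1]{\lVert #1\rVert_{\rm F}}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\TBM}{TBM}

\title{Exact clustering in sparse tensor block models\\ at and below the spectral threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse multiway count data are often clustered by flattening the data tensor and applying a spectral method. In a tensor block model of order $d\ge3$ with side length $n$, $r$ clusters per mode, and sub-Poisson noise, this is known to misclassify a vanishing fraction of indices when the density satisfies $\rho\gg r^{3/2}n^{-d/2}$ and $r$ grows slowly enough. This paper lowers the density requirement and strengthens the conclusion to exact recovery. For bounded $r$ and $1\le\ell\ll n/\log^2n$, we recover all clusters exactly in time $n^{O(\ell)}$ when $\rho\ge Cn^{-d/2}\ell^{-(d-2)/2}$. Hence every constant multiple of $n^{-d/2}$ suffices in polynomial time. For $r\le\sqrt n$, we obtain exact recovery in polynomial time when $\rho\gg rn^{-d/2}$, with a low-degree lower bound that matches up to polylogarithmic factors. The core tensor is unknown, and the results extend to unequal side lengths. The analysis rests on a decomposition of sparse Kikuchi matrices and a convex comparison for sub-Poisson variables. It also confirms a conjecture of Välimaa and Leskelä that their spectral algorithm needs no thinning.
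\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

Gene counts recorded across individuals and tissues, or interactions recorded across users, items, and contexts, form multiway arrays in which many entries are zero. A standard model for clustering such data is the tensor block model. In its basic form, an array $\cY$ of size $n_1\times\dots\times n_d$ has independent Bernoulli or Poisson entries with means $\rho\cS_{z_1(i_1)\dots z_d(i_d)}$. The vector $z_k$ divides mode $k$ into $r_k$ clusters, the core tensor $\cS$ is bounded, and the density $\rho$ is small. One asks how small $\rho$ can be if $z_k$ is to be recovered efficiently.

For some core tensors the clusters remain visible after summing over all but two modes, and the problem reduces to graph clustering. This fails in general, for example when $\cS_{abc}=(1+abc)/2$ with balanced labels $a,b,c\in\{\pm1\}$. The best guarantee for general sparse models is due to Välimaa and Leskelä \cite[Theorem~3.1]{VL}. Write $n_*=n_1\cdots n_d$ and $n_{-k}=n_*/n_k$. For integer-valued sub-Poisson data with balanced and separated clusters, they show that spectral clustering of a trimmed hollow Gram matrix is weakly consistent if, for a constant $\eps\in(0,1)$,
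\begin{equation}\label{eq:old}
\rho\gg\frac{r_k^{3/2}}{\sqrt{n_*}}
\qquad\text{and}\qquad
r_k\ll\Big(n_k\wedge\frac{n_{-k}^{1-\eps}}{n_k}\Big)^{1/3}.
\end{equation}
An earlier version of their theorem also bounded $\rho$ from above. The current version avoids this by randomly thinning the data, and they conjecture that thinning is unnecessary.

This result leaves three questions. The first is whether efficient recovery is possible at or below the spectral threshold $n_*^{-1/2}$. Kunisky's lower bound \cite{Kun} for functions of coordinate degree $D$ applies only when $\rho\le cn^{-d/2}D^{-(d-2)/2}$. The second is whether all indices can be classified correctly without an extra logarithmic factor in the density. The third is the correct dependence on the number of clusters.

\subsection{Main contributions}

We address all three questions. For simplicity, we describe the results here for $d\ge3$ modes of length $n$ with $r$ clusters each.

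First, for bounded $r$ and any level $1\le\ell\ll n/\log^2n$, we give a strongly consistent algorithm with running time $n^{O(\ell)}$ under the condition
\begin{equation}\label{eq:new1}
\rho\ \ge\ Cn^{-d/2}\ell^{-(d-2)/2}.
\end{equation}
This is the curve in Kunisky's lower bound, with no logarithmic loss. In particular, exact recovery takes polynomial time at $\rho=\eps n^{-d/2}$ for every constant $\eps>0$. Nothing is assumed about the core tensor beyond the separation condition of \cite{VL}.

Second, for $r\le\sqrt n$ we obtain strong consistency in polynomial time when
\begin{equation}\label{eq:new2}
\rho\gg rn^{-d/2},
\end{equation}
and we show that polynomials of polylogarithmic degree fail a polylogarithmic factor below this density. Weak consistency holds under \eqref{eq:new2} for all $r\ll n$. Its version for unequal side lengths covers the whole regime \eqref{eq:old}.

Third, we prove norm bounds for sub-Poisson tensors and hollow Gram matrices that have no logarithmic factors and allow all aspect ratios and real-valued entries. They yield both results above, as well as the thinning conjecture of \cite{VL}.

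\subsection{Related work}

Spectral methods with diagonal deletion were studied for bipartite graphs \cite{FP}, hypergraphs \cite{KSX}, and multilayer networks \cite{LL}, at densities exceeding $n_*^{-1/2}$ by logarithmic factors. In wide bipartite models with bounded cluster counts, exact recovery is achieved at $\rho\asymp(\log n_k/n_*)^{1/2}$ \cite{BT,NST}. Exact recovery in tensor block models was studied under sub-Gaussian noise by Han et al.\ \cite{HLWZ} and under heteroskedastic noise by Zhou and Chen \cite{ZC}. As computed in \cite{VL}, the latter result requires $\rho\gtrsim n^{-3/2}\log^2n$ for binary tensors of order three. Zhou and Zhu \cite{ZZ} reach lower densities with block least squares, for which no efficient algorithm is known.

The closest work to \eqref{eq:new1} concerns planted XOR problems. Schmidhuber and Hastings \cite{SH} obtained this tradeoff for recovery and refutation when $\ell\log n\le n^{1-\delta}$, and Mao \cite{Mao} obtained it for recovery at small levels. These recovery results concern Boolean labels and a known planting rule. We allow an unknown core tensor, any bounded number of clusters, unequal side lengths, and unbounded entries. The passage from refutation to estimation through a sum-of-squares relaxation is due to Barak and Moitra \cite{BM}, who used it for tensor completion.

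The closest work to \eqref{eq:new2} is that of Giraud and Verzelen \cite{GV}, who analyzed the semidefinite relaxation of $k$-means \cite{PW} for sub-Gaussian mixtures and for graphs. Their condition for mixtures has the form \eqref{eq:new2} if the sub-Gaussian variance proxy is replaced by $\rho$. However, this proxy is of order $1/\log(1/\rho)$ for sparse Bernoulli data and is infinite for Poisson data. Corresponding low-degree lower bounds for Gaussian models are due to Even, Giraud, and Verzelen \cite{EGV1,EGV2}.

\subsection{Organization}

Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the algorithms and the results, which are discussed in Section~\ref{sec:disc}. Section~\ref{sec:proofs} derives the consistency theorems from norm bounds. These bounds are proved in Appendices~\ref{app:prelim}--\ref{app:norms}, and the lower bound is proved in Appendix~\ref{app:lower}.

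\section{Tensor block model}\label{sec:model}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, use $\wedge$ and $\vee$ for minimum and maximum, and set $(x)_+=x\vee0$. The relations $x\ll y$, $x\lesssim y$, and $x\asymp y$ mean $x=o(y)$, $x=O(y)$, and $x=\Theta(y)$. An event holds with high probability if its probability tends to one. The smallest and largest side lengths are $n_{\min}$ and $n_{\max}$, and $r_*=r_1\cdots r_d$.

The Euclidean, spectral, nuclear, and Frobenius norms are $\|\cdot\|$, $\spn{\cdot}$, $\|\cdot\|_{\rm nuc}$, and $\fro{\cdot}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ and the inner product $\ip{\cdot,\cdot}$ are entrywise. The hollow part of a square matrix is $H(A)=A-\diag(A)$. The matricization $\mat_k\cY\in\R^{n_k\times n_{-k}}$ has the mode-$k$ slices of $\cY$ as its rows.

A $k$-means solution for the rows of $A$ consists of labels $\hat z(i)\in[r]$ and centroids $\hat\theta_1,\dots,\hat\theta_r$. It is \emph{quasi-optimal} if $\sum_i\|A_{i:}-\hat\theta_{\hat z(i)}\|^2$ is within a constant factor $Q\ge1$ of its minimum. For a suitable constant $Q$, such a solution can be computed in polynomial time \cite{Kan}.

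\subsection{Statistical model}

We use the model of \cite{VL}, but allow real entries. A sample from $\TBM(\rho,\cS,z_1,\dots,z_d)$ is a tensor $\cY\in\R^{n_1\times\dots\times n_d}$ with independent entries and
\[
\E\cY_{i_1\dots i_d}=\rho\,\cS_{z_1(i_1)\dots z_d(i_d)},
\]
where $\cS\in[-1,1]^{r_1\times\dots\times r_d}$ and $z_j\in[r_j]^{n_j}$. The signal is $\cX=\E\cY$ and the noise is $\cE=\cY-\cX$. Asymptotic statements refer to a sequence of models in which only $d$ is fixed.

The misclassification rate $\err(z,\hat z)$ is the fraction of indices at which $\hat z$ and $z$ differ, minimized over relabelings of $\hat z$. An estimator is \emph{weakly consistent} if this rate tends to zero in probability, and \emph{strongly consistent} if it equals zero with high probability.

\subsection{Cluster balance and separation}

The balance and the separation of mode $k$ are
\[
\alpha_k=\min_a\frac{|z_k^{-1}\{a\}|}{n_k/r_k},
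\qquad
\delta_k=\min_{a\ne b}\frac{\|(\mat_k\cS)_{a:}-(\mat_k\cS)_{b:}\|}{\sqrt{r_*/r_k}}.
\]
When $k$ is understood, we write $C_a=z_k^{-1}\{a\}$, denote by $\mu_a$ the common value of the rows of $\mat_k\cX$ indexed by $C_a$, and put $\Delta=\min_{a\ne b}\|\mu_a-\mu_b\|$. Each column of $\mat_k\cS$ corresponds to at least $\prod_{j\ne k}\alpha_jn_j/r_j$ columns of $\mat_k\cX$. Therefore
\begin{equation}\label{eq:Delta}
\rho^2n_{-k}\,\delta_k^2\prod_{j\ne k}\alpha_j\ \le\ \Delta^2\ \le\ 4\rho^2n_{-k}.
\end{equation}

\subsection{Sub-Poisson data}

As in \cite{VL}, a centered random variable $\xi$ is \emph{sub-Poisson with dispersion $\rho$} if
\begin{equation}\label{eq:subP}
\E|\xi|\le\rho
\qquad\text{and}\qquad
\E e^{\lambda\xi}\le\exp\{\rho(e^{|\lambda|}-1-|\lambda|)\}\quad\text{for all }\lambda\in\R.
\end{equation}
We assume throughout that the entries of $\cE$ satisfy \eqref{eq:subP}. Bernoulli and Poisson models are covered after replacing $(\rho,\cS)$ by $(2\rho,\cS/2)$.

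Unless stated otherwise, we also assume that $\rho\le1$. If $\rho>1$, then $\cY/\rho$ has density and dispersion $1$, by convexity of $e^\lambda-1-\lambda$, and the results can be applied to this tensor.

\section{Main results}\label{sec:main}

\subsection{Algorithms}

Algorithm~\ref{alg:sdp} applies the semidefinite program of \cite{PW}, with the entrywise cap of \cite{GV}, to the hollow Gram matrix. It involves no trimming or thinning and does not use $\rho$.

\begin{algorithm}[ht]
\caption{Hollow SDP Tensor Clustering}\label{alg:sdp}
\begin{algorithmic}
\Require Data tensor $\cY$, mode $k$, cluster count $r_k$, lower bound $s_k$ on the cluster sizes
\Ensure Membership vector $\hat z_k$
\State Let $Y\gets\mat_k\cY$
\State Let $B$ maximize $\ip{H(YY^\top),B}$ subject to $B\succeq0$, $B\mathbf1=\mathbf1$, $\tr B=r_k$, $0\le B_{ij}\le1/s_k$
\State Return the labels of a quasi-optimal $k$-means solution with $r_k$ clusters for the rows of $B$
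\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:split} estimates the mean slices $\mu_a$ from one half of the data and uses them to classify the other half. This form of sample splitting is standard. The difficulty lies in estimating the vectors $\mu_a$, which may have far more coordinates than $\cY$ has nonzero entries.

\begin{algorithm}[ht]
\caption{Split Tensor Clustering}\label{alg:split}
\begin{algorithmic}
\Require Data tensor $\cY$, mode $k$, density $\rho$, a centroid estimator
\Ensure Membership vector $\hat z_k$
\State Divide the mode-$k$ slices into two subtensors by independent fair coin flips
\State Apply the centroid estimator to each subtensor, obtaining two lists of $r_k$ vectors in $\R^{n_{-k}}$
\State Truncate all entries of these vectors to $[-\rho,\rho]$
\State Label the first list by $[r_k]$, and label each vector of the second by its nearest vector in the first
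\State Give each row of $\mat_k\cY$ the label of its nearest vector in the list from the other subtensor
\end{algorithmic}
\end{algorithm}

We use two centroid estimators. The first is based on the sum-of-squares hierarchy. Let $V$ be the disjoint union of $[n_1],\dots,[n_d]$, and view a cell $\bi=(i_1,\dots,i_d)$ as a subset of $V$. Let $\cK_\ell$ be the set of tensors $(y_\bi)$ that extend to a family $(y_U:U\subset V,\ |U|\le2d\ell)$ with
\begin{equation}\label{eq:sos}
y_\emptyset=1,\qquad(y_{S\triangle T})_{|S|,|T|\le d\ell}\succeq0.
\end{equation}
This is a convex set of tensors with entries in $[-1,1]$. It contains every outer product of vectors with entries in $[-1,1]$: take $y_U=\E\prod_{v\in U}x_v$ for independent signs $x_v$ with the required means. The tensor $\cX/\rho$ is a sum of $r_*$ such products, one for each block. Hence $\cX\in\rho r_*\cK_\ell$.

\begin{itemize}
\item \emph{Level-$\ell$ centroids.} Compute the point $\hat\cX$ of $\rho r_*\cK_\ell$ nearest to the data in Frobenius norm. Return the $r_k$ centroids of a quasi-optimal $k$-means solution for the rows of $\mat_k\hat\cX$.
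\item \emph{Block-average centroids.} Run Algorithm~\ref{alg:sdp} in every mode, with $s_k/3$ in place of $s_k$ in the split mode. Replace each entry of the data by the average over its estimated block. Return one mode-$k$ slice for each estimated cluster.
\end{itemize}

The first estimator runs in time $n_*^{O(\ell)}$ and the second in polynomial time. As is customary, we treat convex programs as solved exactly. The proofs only compare the objective value of the output with that of the true signal or partition, so inverse polynomial accuracy is enough.

\subsection{Consistency}

The first theorem gives recovery below the spectral threshold.

\begin{theorem}[Bounded cluster counts]\label{thm:below}
Let $\cY$ be sampled from $\TBM(\rho,\cS,z_1,\dots,z_d)$ with $d\ge3$. Assume that $r_j\asymp1$ and $\alpha_j\asymp1$ for all $j$, and that $\delta_k\asymp1$, $n_{\min}\gg1$, and $\rho n_*\gg n_{\max}$. There are constants $C,c>0$, depending only on $d$, $Q$, and the bounds on $r_j,\alpha_j,\delta_k$, with the following property. If $\ell$ is an integer with $1\le\ell\le n_{\min}/6$ and
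\begin{equation}\label{eq:below}
\rho\ \ge\ \frac{C}{\sqrt{n_*}\;\ell^{(d-2)/2}},
\end{equation}
then Algorithm~\ref{alg:split} with level-$\ell$ centroids satisfies
\begin{equation}\label{eq:rate}
\err(z_k,\hat z_k)\le\exp(-c\rho n_{-k})\qquad\text{with high probability}.
\end{equation}
In particular, it is weakly consistent, and it is strongly consistent if $\rho n_{-k}\gg\log n_k$.
\end{theorem}

For equal side lengths, \eqref{eq:below} gives $\rho n^{d-1}\ge C(n/\ell)^{(d-2)/2}$. Thus \eqref{eq:new1} is the only density condition needed for strong consistency when $\ell\ll n/\log^2n$.

The second theorem allows the cluster counts to grow.

\begin{theorem}[Growing cluster counts]\label{thm:many}
Let $\cY$ be sampled from $\TBM(\rho,\cS,z_1,\dots,z_d)$ with $d\ge2$. Assume that $\alpha_j\asymp1$ for all $j$, and let $s_j\asymp n_j/r_j$ be lower bounds on the cluster sizes.
\begin{enumerate}
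\item[(i)] If $\delta_k\asymp1$, $r_k\ll n_k$, and
\begin{equation}\label{eq:weak}
\rho\ \gg\ \frac{r_k}{\sqrt{n_*}}\vee\frac{r_k}{n_{-k}},
\end{equation}
then Algorithm~\ref{alg:sdp} is weakly consistent. Moreover, its clusters $\hat C_a$ can be labeled so that $\max_a|C_a\triangle\hat C_a|/|C_a|\to0$ in probability.
\item[(ii)] Let $r=\max_jr_j$. If $\delta_j\asymp1$ for all $j$, $r\log(2r)\ll n_{\min}$, and
\begin{equation}\label{eq:strong}
\rho\ \gg\ \frac{r}{\sqrt{n_*}}\vee\frac{n_{\max}r\log(2r)+r^d}{n_*},
\end{equation}
then Algorithm~\ref{alg:split} with block-average centroids satisfies \eqref{eq:rate} in every mode $k$, for a constant $c>0$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:old} implies $r_k\ll n_k\ll n_{-k}$ and \eqref{eq:weak}, also with $\rho\wedge1$ in place of $\rho$. Part (i) therefore covers every model in \cite[Theorem~3.1]{VL}. For equal side lengths, $d\ge3$, and $r\le\sqrt n$, condition \eqref{eq:strong} reduces to \eqref{eq:new2}. Then $\rho n^{d-1}\gg\sqrt n$, and part (ii) gives strong consistency.

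Our norm bounds also apply to the algorithm of \cite{VL}. With $Y=\mat_k\cY$, that algorithm zeroes out row and column $i$ of $H(YY^\top)$ whenever $\sum_{j\ne i}\sum_l|Y_{il}Y_{jl}|>\tau$. It then runs quasi-optimal $k$-means on a best rank-$r_k$ approximation. The next result confirms the conjecture in \cite[Remark~3.2]{VL}.

\begin{proposition}[No thinning]\label{prop:thin}
Let $\cY$ be integer-valued, with $\rho>1$ allowed. Assume that $\alpha_j\asymp1$ for all $j$, that $\delta_k\asymp1$, and that \eqref{eq:old} holds. There is a universal constant $C$ such that, for any constant $C_{\rm trim}\ge C\eps^{-2}$, the spectral algorithm with $\tau=C_{\rm trim}\rho^2n_*$ is weakly consistent on the unthinned data.
\end{proposition}

\subsection{A low-degree lower bound}

To assess the dependence on $r$ in \eqref{eq:new2}, let all side lengths equal $n$, let $r$ be even with $1\ll r\le\sqrt n$, and let $\rho\le1/2$. Give each index in each mode an independent uniform label $(a,\sigma)\in[r/2]\times\{\pm1\}$. With independent uniform signs $\xi_{a_1\dots a_d}$, define
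\[
\cS_{(a_1,\sigma_1)\dots(a_d,\sigma_d)}=\tfrac13(2+\xi_{a_1\dots a_d}\sigma_1\cdots\sigma_d),
\]
and let $\cY$ have Bernoulli entries. By Hoeffding's inequality, all $\alpha_j$ and $\delta_j$ are bounded below by a positive constant with high probability. Let $x=\I\{z_1(1)=z_1(2)\}$.

\begin{proposition}\label{prop:lower}
There is a constant $C=C(d)$ such that if $D\ge2$ and $\rho\le D^{-C}rn^{-d/2}$, then every polynomial $f$ of degree at most $D$ satisfies
\[
\E(f(\cY)-x)^2\ \ge\ \Var(x)-1/n\ =\ (1-o(1))\Var(x).
\]
\end{proposition}

\section{Discussion}\label{sec:disc}

\subsection{Clustering}

Theorem~\ref{thm:many}(i) only uses the flattened data. The stronger conclusions use the product structure of the remaining modes to denoise the mean slices. Once these are known to constant relative accuracy, an index is classified with error exponent of order $\rho n^{d-1}$. At the spectral threshold this is a power of $n$, which explains why exact recovery costs no logarithmic factor. Since the model class is closed under aggregation \cite{VL}, the results also apply to aggregated tensors whose cores remain separated.

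The results have some limitations. Theorem~\ref{thm:below} requires $\rho n_*\gg n_{\max}$, which excludes one extremely long mode. We have not determined the best joint dependence on $r$ and $\ell$, and the semidefinite programs are much slower than a spectral method. Proposition~\ref{prop:lower} and the bound of \cite{Kun}, which concerns detection in symmetric models, apply to restricted classes of algorithms. They are evidence of optimality and do not give unconditional lower bounds on running time.

\subsection{Random matrix norm bounds}

Kikuchi matrices were introduced by Wein, El Alaoui, and Moore \cite{WEM}. Combining them with the Cauchy--Schwarz inequality and the removal of irregular rows goes back to \cite{GKM}. Our trace computation uses the principle of Schmidhuber and Hastings \cite{SH}: a walk has $O(\ell+c)$ ways to retrace an edge after $c$ revisits, and each revisit is unlikely. For equal side lengths and their range of levels, their refutation theorem is the XOR counterpart of Theorem~\ref{thm:tensor}, with a better dependence on the accuracy.

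With unequal side lengths, a step may combine a previously used entry with a new one at no polynomial cost. We handle this by counting revisits in one suitably chosen mode and by working with a core of the explored graph. The resulting bound holds for all shapes and all levels $\ell\le n_{\min}/2$. Trimming occurs only inside the proof. The final bounds therefore concern convex functions, and a comparison argument transfers them to general sub-Poisson noise.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:det} analyzes Algorithm~\ref{alg:sdp} deterministically, and Section~\ref{sec:norms} states the norm bounds. The remaining subsections prove the consistency results. Unless stated otherwise, we write $n=n_k$, $m=n_{-k}$, $r=r_k$, $s=s_k$, and denote the mode-$k$ matricizations of $\cY,\cX,\cE$ by $Y,X,E$.

\subsection{Deterministic analysis}\label{sec:det}

The cap in Algorithm~\ref{alg:sdp} lets us replace the spectral norm by the weaker norm
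\[
\|A\|_{(t)}=\max\{\ip{A,W}:\|W\|_{\rm nuc}\le1,\ \|W\|_{\max}\le1/t\},\qquad t>0.
\]
Note that $\|A\|_{(1)}=\spn A$. Let $N=H(YY^\top)-XX^\top$ and $\bar N_{aj}=|C_a|^{-1}\sum_{i\in C_a}N_{ij}$. Choose unit vectors $x_i$ with $X_{i:}=\|X_{i:}\|x_i$, and put
\[
R=3\sum_{a,j}\Big(|\bar N_{aj}|-\frac{\Delta^2}{48}\Big)_++\frac2s\sum_i\ip{E_{i:},x_i}^2.
\]
The decomposition in the following proof is that of \cite{FC,GV}. The rounding step uses the $\chi^2$ distance between partitions, as in \cite{Mei}.

\begin{lemma}\label{lem:sdp}
Let $0<t<s/(32Q)$. If $\|H(EE^\top)\|_{(t)}\le s\Delta^2/8$ and $R\le t\Delta^2/2$, then the clusters returned by Algorithm~\ref{alg:sdp} can be labeled so that $|C_a\triangle\hat C_a|\le64Q(t/s)|C_a|$ for all $a$.
\end{lemma}

\begin{proof}
Let $P$ be the projection with entries $P_{ij}=\I\{z(i)=z(j)\}/|C_{z(i)}|$, where $z=z_k$. It is feasible and satisfies $PX=X$. Put $L=\sum_{z(i)\ne z(j)}B_{ij}$. Since $B$ is doubly stochastic and optimal,
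\begin{equation}\label{eq:basic}
\tfrac12\Delta^2L\le\tfrac12\sum_{i,j}B_{ij}\|X_{i:}-X_{j:}\|^2=\ip{XX^\top,P-B}\le\ip{N,B-P}.
\end{equation}
We claim that $L\le2t$. Suppose otherwise, and write
\[
B-P=W+U+U^\top-UP,\qquad W=(I-P)B(I-P),\quad U=PB-P.
\]

Let $v_{aj}=\sum_{i\in C_a}B_{ij}-\I\{j\in C_a\}$. Then $\|v\|_{\max}\le1$ and $\|v\|_1=2L$, and neither norm increases when $v$ is replaced by $vP$. We have $\ip{N,U}=\ip{N,U^\top}=\ip{\bar N,v}$ and $\ip{N,UP}=\ip{\bar N,vP}$. Each of these three terms is bounded in absolute value by
\[
2L\cdot\frac{\Delta^2}{48}+\sum_{a,j}\Big(|\bar N_{aj}|-\frac{\Delta^2}{48}\Big)_+.
\]

The matrix $W$ is positive semidefinite, and
\begin{equation}\label{eq:trW}
\tr W=r-\ip{P,B}=\sum_a\frac1{|C_a|}\sum_{i\in C_a,\,j\notin C_a}B_{ij}\le\frac Ls.
\end{equation}
Also $\|W\|_{\max}\le2/s$, because $B$, $PB$, $BP$, and $PBP$ have entries in $[0,1/s]$. As $L>2t$, the matrix $(s/L)W$ is feasible in the definition of $\|\cdot\|_{(t)}$. Using $WX=0$ and $-2\ip{E_{i:},X_{i:}}-\|X_{i:}\|^2\le\ip{E_{i:},x_i}^2$, we get
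\[
\ip{N,W}=\ip{H(EE^\top),W}-\sum_iW_{ii}\big(2\ip{E_{i:},X_{i:}}+\|X_{i:}\|^2\big)
\le\frac{\Delta^2L}8+\frac2s\sum_i\ip{E_{i:},x_i}^2.
\]
Now \eqref{eq:basic} gives $\Delta^2L/2\le\Delta^2L/4+R$. Hence $L\le2t$, a contradiction.

Since $0\preceq B\preceq I$, we have $\fro B^2\le\tr B=r$. By \eqref{eq:trW}, $\fro{B-P}^2\le2(r-\ip{P,B})\le4t/s$. Let $\hat P$ be the projection associated with the estimated partition. Quasi-optimality gives $\fro{(I-\hat P)B}^2\le Q\fro{B-P}^2$, so that
\[
\eta:=\fro{(I-\hat P)P}^2\le4Q\fro{B-P}^2\le16Qt/s<1/2.
\]
For nonempty $\hat C_b$, let $p_{ab}=|C_a\cap\hat C_b|/|C_a|$ and $q_{ab}=|C_a\cap\hat C_b|/|\hat C_b|$. Then $\eta=\sum_a(1-\sum_bp_{ab}q_{ab})$ is a sum of nonnegative terms. Because $\sum_bp_{ab}=1$, each $a$ has a partner $b$ with $q_{ab}\ge1-\eta>1/2$. Because $\sum_aq_{ab}=1$, these partners are distinct, and we relabel so that $q_{aa}\ge1-\eta$. Then $q_{ab}\le\eta$ for $b\ne a$, whence $1-\eta\le p_{aa}+\eta$. Thus $|C_a\setminus\hat C_a|\le2\eta|C_a|$. Finally, $|\hat C_a\setminus C_a|\le\frac\eta{1-\eta}|C_a|\le2\eta|C_a|$.
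\end{proof}

\subsection{Sub-Poisson random matrices and tensors}\label{sec:norms}

Both norm bounds come from one reference model. Let $d\ge2$, and assume that $2\ell\le n_j\le n_d$ for all $j<d$. Place an independent Poisson number of \emph{points}, with mean $\rho$, in each cell of $[n_1]\times\dots\times[n_d]$. A point $f$ has coordinates $f_1,\dots,f_d$ and an independent uniform sign $\sigma_f$. We call $f_d$ its \emph{column}. Let $\cZ$ be the tensor whose entries are the sums of the signs in each cell.

A \emph{state} is a tuple $S=(S_1,\dots,S_{d-1})$ of $\ell$-element sets $S_j\subset[n_j]$. Let $\sN$ be the number of states, and fix a nonempty set $J\subset[d-1]$ with complement $J^c$. A point $f$ is an \emph{exit point} for $S$ if $\{j<d:f_j\in S_j\}=J$, and an \emph{entry point} if this set equals $J^c$. A \emph{move} from $S$ is a pair $(f,g)$ of an exit point and an entry point in the same column. It leads to the state $S'$ with $S_j'=S_j\triangle\{f_j,g_j\}$, and its reversal $(g,f)$ is a move from $S'$ to $S$. The Kikuchi matrix is the symmetric matrix
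\[
M_{SS'}=\sum_{\text{moves }(f,g)\text{ from }S\text{ to }S'}\sigma_f\sigma_g.
\]
The expected number of moves from a state is $\ell K^2$, where
\begin{equation}\label{eq:K}
K^2=\rho^2n_d\,\ell^{d-2}\prod_{j<d}(n_j-\ell).
\end{equation}

\begin{theorem}\label{thm:kik}
If $K\ge1$, then $J$ can be chosen so that $M=M'+M''$, where
\[
\E\spn{M'}\le C_d\,\ell K\sqrt{\ell\wedge K}
\qquad\text{and}\qquad
\E\|M''\|_1\le C_u\,\sN\ell K^{-u}\quad\text{for every }u\ge0.
\]
The constants depend only on their subscripts.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:kik}.
\end{proof}

\begin{theorem}\label{thm:gram}
Let $E\in\R^{n\times m}$, $n\ge2$, have independent centered sub-Poisson entries with dispersion $\rho\le1$. Assume that $K_0=\rho\sqrt{n(m\vee n)}\ge2$. Then for all $t>0$ and $u\ge0$,
\[
\E\|H(EE^\top)\|_{(t)}\le CK_0+C_u\frac nt K_0^{-u}.
\]
\end{theorem}

\begin{theorem}\label{thm:tensor}
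Let $\cE\in\R^{n_1\times\dots\times n_d}$ have independent centered sub-Poisson entries with dispersion $\rho\le1$, and let $1\le\ell\le n_{\min}/2$. Then $\|\cE\|_{\cK_\ell}=\max_{\cW\in\cK_\ell}|\ip{\cE,\cW}|$ has variance at most $\rho n_*$, and
\[
\E\|\cE\|_{\cK_\ell}\le C_d\,\rho n_*\bigg((\rho^2n_*\ell^{d-2})^{-1/8}+\sqrt{\frac{n_{\max}}{\rho n_*}}+\frac1{\sqrt{n_{\min}}}\bigg).
\]
\end{theorem}

\begin{proof}[Proofs of Theorems~\ref{thm:gram} and~\ref{thm:tensor}]
See Appendix~\ref{app:norms}.
\end{proof}

\subsection{Classification from centroids}\label{sec:class}

Call a list of $r$ vectors \emph{accurate} if every $\mu_a$ is within distance $\Delta/8$ of one of them. Truncation to $[-\rho,\rho]$ preserves accuracy.

\begin{lemma}\label{lem:class}
Assume that $\Delta^2\asymp m\rho^2$ and $m\rho\gg\log(2r)$. If both truncated lists in Algorithm~\ref{alg:split} are accurate with high probability, then \eqref{eq:rate} holds.
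\end{lemma}

\begin{proof}
An accurate list has exactly one vector $\hat\mu_a$ within $\Delta/8$ of each $\mu_a$. In two accurate lists, vectors belonging to the same cluster are at most $\Delta/4$ apart, and all others are at least $3\Delta/4$ apart. Hence the lists are matched correctly.

Condition on the split and on one subtensor, and suppose that its list is accurate. If a row $i\in C_a$ of the other subtensor is at least as close to $\hat\mu_b$ as to $\hat\mu_a$, where $b\ne a$, then
\[
2\ip{E_{i:},\hat\mu_b-\hat\mu_a}\ge\|\mu_a-\hat\mu_b\|^2-\|\mu_a-\hat\mu_a\|^2\ge\tfrac34\Delta^2.
\]
The vector $(\hat\mu_b-\hat\mu_a)/(2\rho)$ has entries in $[-1,1]$. By \eqref{eq:bern}, this event has probability at most $\exp(-\gamma^2m\rho/4)$, where $\gamma=3\Delta^2/(16m\rho^2)\le3/4$ and $\gamma\asymp1$. The expectation of the misclassification rate, restricted to the event that both lists are accurate, is therefore at most $r\exp(-\gamma^2m\rho/4)$. Markov's inequality completes the proof.
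\end{proof}

The first two assumptions of the lemma hold in Theorems~\ref{thm:below} and~\ref{thm:many}(ii), by \eqref{eq:Delta} and the density conditions. In both theorems $n/r\gg\log(2r)$. By Hoeffding's inequality, each subtensor then receives at least a third of every cluster with high probability. Given such a split, each subtensor follows a tensor block model with the same core and density, and its side lengths and balance coefficients are at least a third of the original ones. It remains to prove accuracy along any sequence of such subtensors. In doing so, we reuse the symbols $\cY,\cX,\cE,n_j,s_j$ for the subtensor.

\subsection{Proof of Theorem~\ref{thm:below}}

The subtensor satisfies $\ell\le n_{\min}/2$ and $\rho^2n_*\ell^{d-2}\ge C^2/3$. Because $\cX\in\rho r_*\cK_\ell$, we have $\fro{\cY-\hat\cX}\le\fro{\cY-\cX}$. Expanding the squares gives
\[
\fro{\hat\cX-\cX}^2\le2\ip{\cE,\hat\cX-\cX}\le4\rho r_*\|\cE\|_{\cK_\ell}.
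\]
Since $\rho n_*\gg n_{\max}$ and $n_{\min}\gg1$, Theorem~\ref{thm:tensor} and Chebyshev's inequality show that $\|\cE\|_{\cK_\ell}\le C_d'C^{-1/4}\rho n_*$ with high probability.

The true labels and centroids have $k$-means cost $\fro{\hat\cX-\cX}^2$ on the rows of $\mat_k\hat\cX$. By the triangle inequality, the quasi-optimal solution satisfies
\[
\sum_i\|X_{i:}-\hat\theta_{\hat z(i)}\|^2\le4Q\fro{\hat\cX-\cX}^2\le16Qr_*C_d'C^{-1/4}\rho^2nm.
\]
Every cluster has at least $\alpha_kn/r$ members. Hence every $\mu_a$ is within squared distance
\[
16Qr_*r\alpha_k^{-1}C_d'C^{-1/4}\rho^2m
\]
of some centroid. By \eqref{eq:Delta}, this is at most $\Delta^2/64$ when $C$ is large enough. Lemma~\ref{lem:class} gives \eqref{eq:rate}. If $\rho n_{-k}\gg\log n_k$, the bound in \eqref{eq:rate} is eventually smaller than $1/n_k$, so no index is misclassified. \qed

\subsection{Proof of Theorem~\ref{thm:many}}

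(i) Fix $0<\gamma<1/(32Q)$ and put $t=\gamma s$. It suffices to verify the two conditions of Lemma~\ref{lem:sdp} with high probability, because $\gamma$ is arbitrary. We have $\Delta^2\asymp m\rho^2$ and $s\asymp n/r\gg1$, and \eqref{eq:weak} states that $nm\rho^2\gg r^2$ and $m\rho\gg r$. Theorem~\ref{thm:gram} with $u=0$ gives
\[
\E\|H(EE^\top)\|_{(t)}\lesssim\rho\sqrt{nm}+\rho n+r/\gamma\ll nm\rho^2/r\asymp s\Delta^2.
\]
The first condition follows by Markov's inequality.

For the second condition, fix $a$ and $j$ and write
\[
\bar N_{aj}=\sum_{l=1}^mT_lY_{jl}-\ip{\mu_a,X_{j:}},\qquad T_l=\frac1{|C_a|}\sum_{i\in C_a\setminus\{j\}}Y_{il}.
\]
The $2m$ variables $T_l,Y_{jl}$ are independent. In particular, $|\E\bar N_{aj}|\le m\rho^2/s$, which is eventually at most $\Delta^2/96$. Put $h=\rho+1/s$. By \eqref{eq:mom},
\[
\E Y_{jl}^2+\E Y_{jl}^4\lesssim\rho,\qquad
\E T_l^2\le\rho h,\qquad
\E T_l^4\lesssim\rho^4+\frac{\rho^2}{s^2}+\frac\rho{s^3}\le\rho h^3.
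\]
Consequently,
\[
\E(\bar N_{aj}-\E\bar N_{aj})^4\lesssim(m\rho^2h)^2+m\rho^2h^3\asymp\Delta^8(v^2+v^3),
\qquad v=\frac1{m\rho}+\frac1{sm\rho^2}\ll\frac1r.
\]
Apply the inequality $(|x|-y)_+\le x^4/y^3$ with $y=\Delta^2/96$, and note that $\E\ip{E_{i:},x_i}^2\le\rho$. We obtain
\[
\frac{\E R}{s\Delta^2}\lesssim\frac{nrv^2}s+\frac{n}{s^2m\rho}\lesssim(rv)^2+\frac r{sm\rho}\to0.
\]
Markov's inequality gives the second condition.

\smallskip
(ii) In this part $r=\max_jr_j$. We work with one subtensor, as explained in Section~\ref{sec:class}. Part (i) applies in every mode. Hence there is a sequence $\eta\to0$ such that, with high probability and after relabeling, $|C_a\triangle\hat C_a|\le\eta|C_a|$ for all clusters in all modes. We work on this event.

Let $\Pi$ be the operator on $\R^m$ that averages over products of estimated clusters of the modes $j\ne k$. It does not increase $\|\cdot\|_1$. Let $\bar X_a$ and $\bar E_a$ be the averages of the rows of $X$ and $E$ over the mode-$k$ cluster $\hat C_a$. The block-average centroid is $\hat\mu_a=\Pi(\bar X_a+\bar E_a)$, so
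\[
\|\hat\mu_a-\mu_a\|_1\le\|\bar X_a-\mu_a\|_1+\|\Pi\mu_a-\mu_a\|_1+\|\Pi\bar E_a\|_1.
\]
The first term is at most $4\eta\rho m$. Replacing $z_j$ by $\hat z_j$ for $j\ne k$ in the definition of $\mu_a$ changes at most $d\eta m$ entries, each by at most $2\rho$, and produces a vector fixed by $\Pi$. The second term is therefore at most $4d\eta\rho m$.

The third term equals $\ip{\cE,\cW}/|\hat C_a|$ for a tensor $\cW$ that vanishes outside the slices in $\hat C_a$ and equals a constant sign on each estimated block within them. Such a tensor is determined by a subset of $[n_k]$, partitions of the other modes, and at most $r^{d-1}$ signs. The number of possibilities is thus
\[
\exp\{O(n_{\max}\log(2r)+r^{d-1})\}.
\]
Fix $\gamma\in(0,1)$. For a deterministic $\cW$ of this form supported on $s'\ge s/2$ slices, \eqref{eq:bern} gives $\Pr(\ip{\cE,\cW}\ge\gamma\rho ms')\le\exp(-\gamma^2\rho ms/8)$. Since $\rho ms\gtrsim\rho n_*/r$, condition \eqref{eq:strong} and a union bound show that $\max_a\|\Pi\bar E_a\|_1\le\gamma\rho m$ with high probability.

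It follows that $\max_a\|\hat\mu_a-\mu_a\|_1/(\rho m)\to0$ in probability. Truncation does not increase these distances, and afterwards $\|\hat\mu_a-\mu_a\|^2\le2\rho\|\hat\mu_a-\mu_a\|_1$. Hence the truncated list is accurate with high probability, and Lemma~\ref{lem:class} applies. \qed

\subsection{Proof of Proposition~\ref{prop:thin}}

Theorem~3.1 of \cite{VL} states that the algorithm is weakly consistent under the present assumptions if the data are first thinned with retention probability $q=1\wedge(m^{\eps/2}n\rho)^{-1}$ and $\tau=C_{\rm trim}q^2\rho^2nm$. Condition \eqref{eq:old} remains valid with $\eps/2$ in place of $\eps$. If $\rho\le n^{-1}m^{-\eps/4}$, this choice gives $q=1$, and the claim follows.

By passing to subsequences, we may now assume that $\rho>n^{-1}m^{-\eps/4}$. The argument below does not use integrality, and dividing $\cY$ by $\rho$ and $\tau$ by $\rho^2$ leaves the algorithm unchanged. We may therefore assume that $\rho\le1$. By \eqref{eq:old},
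\[
r^3\ll n\le m,\qquad m\rho\gg r^3,\qquad K_0=\rho\sqrt{nm}\gg r^{3/2}m^{\eps/4}.
\]
Theorem~\ref{thm:gram} with $t=1$ and $u=4/\eps$ gives $\E\spn{H(EE^\top)}\lesssim K_0$. Also $\E\fro{EX^\top}^2\le n^2m\rho^3$ and $\spn{\diag(XX^\top)}\le m\rho^2$. Together these show that $\E\spn N\ll nm\rho^2r^{-3/2}$.

The trimming statistic $\sum_l|Y_{il}|\sum_{j\ne i}|Y_{jl}|$ has mean at most $4nm\rho^2$ and variance at most $2m\rho(2n\rho+4n^2\rho^2)$. For $C_{\rm trim}\ge5$, Chebyshev's inequality shows that an index is removed with probability $O(K_0^{-2}+(m\rho)^{-1})=o(r^{-3})$. Removing $n'$ indices changes $XX^\top$ by at most $m\rho^2\sqrt{2nn'}$ in Frobenius norm. The trimmed matrix $A$ therefore satisfies $\spn{A-XX^\top}=o(nm\rho^2r^{-3/2})$ in probability.

By \cite[Lemma~6.2]{VL}, rows of $XX^\top$ from different clusters have squared distance at least $\Delta_0^2$, where $\Delta_0^2\gtrsim nm^2\rho^4/r$. By \cite[Theorem~6.1]{VL}, the algorithm misclassifies $O(Qr\spn{A-XX^\top}^2/\Delta_0^2)$ indices, provided that this bound is smaller than every cluster size. Here the bound is $o(n/r)$ in probability. \qed

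\appendix

\section{Preliminaries}\label{app:prelim}

Let $\xi$ be centered and sub-Poisson with dispersion $\rho\le1$. Expanding \eqref{eq:subP} at $\lambda=0$, and using $x^4\le24(\cosh x-1)$, gives
\begin{equation}\label{eq:mom}
\E\xi^2\le\rho,\qquad\E\xi^4\le48\rho.
\end{equation}
Let $\xi_1,\dots,\xi_m$ be independent variables of this kind, and let $|w_i|\le1$. Since $e^\lambda-1-\lambda\le\lambda^2$ on $[0,1]$, the Chernoff bound with $\lambda=\gamma/2$ gives
\begin{equation}\label{eq:bern}
\Pr\Big(\sum_iw_i\xi_i\ge\gamma m\rho\Big)\le\exp(-\gamma^2m\rho/4),\qquad0\le\gamma\le2.
\end{equation}

The next lemma compares general noise with the tensor $\cZ$ of Section~\ref{sec:norms}.

\begin{lemma}\label{lem:cx}
Let $\cE$ have independent centered sub-Poisson entries with dispersion $\rho\le1$. If $\Phi\ge0$ is convex in each entry separately, then $\E\Phi(\cE)\le\E\Phi(30\cZ)$.
\end{lemma}

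\begin{proof}
By replacing one entry at a time, it suffices to show that an entry $\xi$ of $\cE$ is dominated in the convex order by $30\zeta$, where $\zeta$ is an entry of $\cZ$. For variables with equal means, this is equivalent to $\E(\xi-t)_+\le\E(30\zeta-t)_+$ for all real $t$ \cite[Section~1.5]{MS}. Since $(x-t)_+=x-t+(-x+t)_+$, $\zeta$ is symmetric, and $-\xi$ also satisfies \eqref{eq:subP}, we may assume that $t\ge0$.

For an integer $k\ge1$, the event that a cell contains exactly $k$ points, all positive, shows that
\[
\Pr(\zeta\ge k)\ge e^{-1}\Big(\frac\rho{2k}\Big)^k.
\]
If $t\le15$, then $\E(30\zeta-t)_+\ge15\rho/(2e)\ge\rho\ge\E(\xi-t)_+$. If $t>15$, let $k=\lceil t/30\rceil+1$, so that $k\le t/6$ and $30k-t\ge30$. The Chernoff bound with $\lambda=\log(x/\rho)$ gives $\Pr(\xi\ge x)\le(e\rho/x)^x$ for $x\ge\rho$. Therefore
\[
\E(\xi-t)_+\le\int_t^\infty\Big(\frac{e\rho}t\Big)^x dx\le\Big(\frac{e\rho}t\Big)^t\le\Big(\frac\rho{2k}\Big)^k\le30\,\Pr(\zeta\ge k)\le\E(30\zeta-t)_+.\qedhere
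\]
\end{proof}

\section{Proof of Theorem~\ref{thm:kik}}\label{app:kik}

\subsection{Balancing the modes}

Write $m=n_d$, $\nu_j=(n_j-\ell)/\ell\in[1,m/\ell]$, and $\nu_J=\prod_{j\in J}\nu_j$. Distribute the modes $j<d$ one by one between two groups, each time choosing a group with the smaller current product. The ratio of the two products never exceeds $m/\ell$. This gives a nonempty set $J$ with
\[
\nu_{J^c}\le\nu_J\le(m/\ell)\nu_{J^c}.
\]
Renumber the modes so that $1\in J$ and $\nu:=\nu_1=\max_{j\in J}\nu_j$.

For a fixed state, the numbers of exit and entry points in the columns are independent Poisson variables with means $a=\rho\ell^{d-1}\nu_{J^c}$ and $b=\rho\ell^{d-1}\nu_J$, respectively. Put $\Lambda=mab=\ell K^2$. Then $b^2\le mab/\ell=K^2$, $ma=\ell K^2/b$, and $a^2\le ab=K^2\ell/m$. Also $\binom{n_j}\ell\le(2e\nu_j)^\ell$ and $\prod_{j<d}\nu_j\le\nu_J^2$. It follows that
\begin{equation}\label{eq:ab}
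a\le b\le K\le ma,\qquad a\le K/\sqrt\nu,\qquad\sN\le(2e\nu^2)^{d\ell}.
\end{equation}

\subsection{Trimming}

Call a move from $S$ \emph{regular} if
\begin{enumerate}
\item[(R1)] there are at most $3ma$ exit points for $S$;
\item[(R2)] there are at most $5\Lambda$ moves from $S$;
\item[(R3)] the column of the move contains at most $3K$ entry points for $S$.
\end{enumerate}
Define $M'$ like $M$, but keep a move only if both it and its reversal are regular. Then $M'$ is symmetric, and the set of retained moves does not depend on the signs. For $M''=M-M'$, the norm $\|M''\|_1$ is at most twice the number of irregular moves.

Fix $S$, and let $P_i$ and $Q_i$ count the exit and entry points in column $i$. A Poisson variable $P$ with mean $a$ satisfies $\E[P\phi(P)]=a\E\phi(P+1)$. Hence the expected number of irregular moves from $S$ is $\Lambda$ times the probability that at least one of the following holds:
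\[
1+\sum_iP_i>3ma,\qquad1+P_1+Q_1+\sum_iP_iQ_i>5\Lambda,\qquad1+Q_1>3K.
\]
By \eqref{eq:ab}, the left sides have means at most $2ma$, $4\Lambda$, and $2K$. With $\bar P_i=P_i-a$ and $\bar Q_i=Q_i-b$, their deviations from their means are
\[
\sum_i\bar P_i,\qquad\bar P_1+\bar Q_1+b\sum_i\bar P_i+a\sum_i\bar Q_i+\sum_i\bar P_i\bar Q_i,\qquad\bar Q_1.
\]

Let $v=2u+4$. The $v$th absolute central moment of a Poisson variable with mean $\lambda$ is at most $C_v\lambda(1+\lambda)^{v/2-1}$. Since $(1+a)(1+b)\le4\Lambda$, Rosenthal's inequality gives
\[
\E\Big|\sum_i\bar P_i\bar Q_i\Big|^v\le C_v\big(\Lambda^{v/2}+m\,\E|\bar P_1|^v\,\E|\bar Q_1|^v\big)\le C_v'\Lambda^{v/2}.
\]
The $L^v$ norms of $\sum_i\bar P_i$ and $\sum_i\bar Q_i$ are $O(\sqrt{ma})$ and $O(\sqrt{mb})$, and those of $\bar P_1$ and $\bar Q_1$ are $O(\sqrt K)$. After division by $ma$, $\Lambda$, and $K$, respectively, each of the three deviations therefore has $L^v$ norm $O(K^{-1/2})$. By Markov's inequality, the probability above is $O(K^{-u-2})$, with a constant depending only on $u$. Summing over $S$ gives $\E\|M''\|_1\le C_u\sN\ell K^{-u}$.

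\subsection{Encoding closed walks}

Set
\[
\theta=1+\lfloor\tfrac1{10}\log\nu\rfloor,\qquad p=\theta\ell,\qquad\eta=\theta^2/\sqrt\nu.
\]
Averaging over the signs shows that $\E\tr(M')^{2p}$ is the expected number of closed walks of $2p$ retained moves that use every point an even number of times.

A point in a step is \emph{old} if it was used in an earlier step, and \emph{new} otherwise. The \emph{pattern} of a walk records the initial state, the cell of each new point, and the first use of each old point. By the formula for Poisson factorial moments, a pattern with $w$ new points has on average $\rho^w$ realizations by distinct points. Call a pattern \emph{admissible} if every point is used an even number of times and (R1)--(R3) hold at each step when only old points are counted. Every contributing walk has an admissible pattern, so
\begin{equation}\label{eq:pattern}
\E\tr(M')^{2p}\le\sum_{\text{admissible patterns}}\rho^{\#\text{new points}}.
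\end{equation}
We bound this sum one step at a time. The \emph{weight} of a set of possible next steps is the sum of $\rho^{\#\text{new points}}$ over that set.

Along the walk we build a bipartite multigraph $G$, whose vertices are \emph{rows} in $[n_1]$ and columns in $[m]$. Initially $G$ consists of the rows in $S_1^0$, where $S^0$ is the initial state. Each new point $f$ adds an edge between $f_1$ and $f_d$. In a move $(f,g)$ we process $f$ first. Then every new edge has at least one endpoint already in $G$, because $f_1$ lies in the current set $S_1$ and $g_d=f_d$. A step is a \emph{collision} if it adds an edge with both endpoints already in $G$. In particular, a step with new $f$ and old $g$ is a collision. If the walk has $c$ collisions, then the cycle rank of $G$ never exceeds $2c$.

Let $F$ be the set of points used an odd number of times before the current step. The \emph{class} of the step $(f,g)$ is $\kappa=|\{f,g\}\cap F|$. The step changes $|F|$ by $2-2\kappa$, and $F$ is empty at both ends of the walk. Classes $0$ and $2$ therefore occur equally often. The \emph{type} of a step records its class and whether it is a collision. There are five types, since a collision contains a new point.

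\subsection{Weights of the steps}

Fix a sequence of types with $c$ collisions, and put
\[
h=4(\ell+c),\qquad w_0=\ell K^2,\qquad w_1=\ell K,\qquad w_2=\ell(\ell\wedge K).
\]
We bound the weight of a step from a state $S$, uniformly over the preceding steps.

\emph{The core.} Let $T=S_1^0\cup S_1$. Consider the edge sets in $G$ in which no vertex outside $T$ has degree exactly one. Their union $G^\circ$ has the same property. The set $F$ has even degree at every column and at every row outside $S_1^0\triangle S_1$, so $F\subset G^\circ$. Summing over the vertices covered by $G^\circ$, the bound on the cycle rank gives $\sum_x(\deg_{G^\circ}x-2)\le4c$. At most $|T|\le2\ell$ of these vertices have degree one. Hence
\[
\sum_x(\deg_{G^\circ}x-2)_+\le4c+2\ell.
\]
In particular, at most $h$ edges of $G^\circ$ meet $S_1$, and at most $h$ edges of $G^\circ$ meet any given column.

\emph{Steps of class $0$ without collision.} Two new points have total weight at most $mab=\Lambda$. An old $f$ and a new $g$ have weight at most $3ma\cdot b$, by (R1). Two old points have weight at most $5\Lambda$, by (R2). The total is at most $9w_0$.

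\emph{Steps of class $1$ or $2$ without collision.} Here $f$ is old, since otherwise $g\in F$ would be old and the step would be a collision. We claim that $f\in G^\circ$. This is clear if $f\in F$. Otherwise $g\in F\subset G^\circ$, so $f$ joins a row in $T$ to a column covered by $G^\circ$. Adding $f$ to $G^\circ$ then creates no vertex of degree one outside $T$, and the claim follows from the maximality of $G^\circ$.

There are thus at most $h$ choices for $f$. In class $1$, the choices for $g$ have weight at most $b+3K\le4K$, by (R3). In class $2$, we have $g\in G^\circ$, and there are at most $h\wedge3K$ choices. Altogether, steps of any class $\kappa$ without collision have weight at most
\begin{equation}\label{eq:nocoll}
16(1+c/\ell)^2w_\kappa.
\end{equation}

\emph{Collisions.} The graph $G$ has at most $4p$ edges, $2p$ columns, and $\ell+2p\le3p$ rows. Its columns form a fraction at most $2p/m\le2\theta/\nu$ of all columns. The row of a new entry point ranges over the $\ell\nu$ rows outside $S_1$, of which a fraction at most $3\theta/\nu$ lies in $G$. Using \eqref{eq:ab}, we obtain the following bounds on the weight of collisions:
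\begin{align*}
f\text{ new, }g\text{ new:}&\qquad\Lambda\cdot5\theta/\nu\le5\eta w_0,\\
f\text{ old, }g\text{ new:}&\qquad4p\cdot b\cdot3\theta/\nu\le12\eta w_1,\\
f\text{ new, }g\text{ old:}&\qquad4p\cdot a\le4\eta w_1.
\end{align*}
The first case has class $0$, and $w_1\le w_0$. Hence collisions of class $\kappa$ have weight at most
\begin{equation}\label{eq:coll}
21\eta w_\kappa.
\end{equation}

\subsection{Conclusion}

Let $w_*=\sqrt{w_0w_2}=\ell K\sqrt{\ell\wedge K}$, so that $w_1\le w_*$. Since classes $0$ and $2$ occur equally often, the product of the $w_\kappa$ along the walk is at most $w_*^{2p}$. By \eqref{eq:nocoll} and \eqref{eq:coll}, a given initial state and sequence of types contribute at most
\[
(21w_*)^{2p}(1+c/\ell)^{4p}\eta^c\le(21w_*)^{2p}(e^{4\theta}\eta)^c
\]
to \eqref{eq:pattern}. Because $\theta^2\le e^\theta$, the choice of $\theta$ gives $e^{4\theta}\eta\le e^{5\theta}/\sqrt\nu\le e^5$. As $c\le2p$ and there are at most $5^{2p}$ sequences of types,
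\[
\E\spn{M'}\le\big(\E\tr(M')^{2p}\big)^{1/(2p)}\le105e^5\,\sN^{1/(2p)}w_*.
\]
Finally, \eqref{eq:ab} and $\theta\ge1\vee\frac1{10}\log\nu$ give $\sN^{1/(2p)}\le(2e)^{d/2}e^{10d}$. \qed

\section{Proofs of Theorems~\ref{thm:gram} and~\ref{thm:tensor}}\label{app:norms}

\subsection{Proof of Theorem~\ref{thm:gram}}

By adding zero columns, we may assume that $m\ge n$. The matrix $H(EE^\top)$ is an affine function of each single entry of $E$. Lemma~\ref{lem:cx} therefore gives
\[
\E\|H(EE^\top)\|_{(t)}\le900\,\E\|H(ZZ^\top)\|_{(t)},
\]
where $Z$ is the reference tensor with $d=2$. For $d=2$ and $\ell=1$, the states are the rows and $M=H(ZZ^\top)$. Moreover, $\sN=n$ and $K=\rho\sqrt{m(n-1)}\in[K_0/2,K_0]$. The claim follows from Theorem~\ref{thm:kik} and the bound $\|M\|_{(t)}\le\spn{M'}+\|M''\|_1/t$. \qed

\subsection{Proof of Theorem~\ref{thm:tensor}}

Changing one entry of $\cE$ by $x$ changes $\|\cE\|_{\cK_\ell}$ by at most $|x|$. The variance bound follows from the Efron--Stein inequality and \eqref{eq:mom}.

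For the expectation, order the modes so that $n_d=n_{\max}$, and define $K$ by \eqref{eq:K}. Then $K^2\ge2^{-d}\rho^2n_*\ell^{d-2}$. If $K<1$, the claim follows from $\E\|\cE\|_{\cK_\ell}\le\E\|\cE\|_1\le\rho n_*$. Assume that $K\ge1$. By Lemma~\ref{lem:cx}, it suffices to consider $\cZ$.

Let $\cW\in\cK_\ell$. By \eqref{eq:sos}, there are unit vectors $\omega_S$ with $y_{S\triangle T}=\ip{\omega_S,\omega_T}$. For a point $f$, write $\bar f=\{f_1,\dots,f_{d-1}\}\subset V$. With $i$ ranging over the columns, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\ip{\cZ,\cW}^2=\bigg(\sum_i\Big\langle\omega_{\{i\}},\sum_{f:f_d=i}\sigma_f\omega_{\bar f}\Big\rangle\bigg)^2
\le n_d\sum_{f,g:\,f_d=g_d}\sigma_f\sigma_g\,y_{\bar f\triangle\bar g}.
\end{equation}
Each term has absolute value at most one. The expected number of terms with $f=g$ is $\rho n_*$. The expected number with $f\ne g$ is $\Xi=(\rho n_*)^2/n_d$. Among the latter, the expected number with $\bar f\cap\bar g\ne\emptyset$ is at most $d\,\Xi/n_{\min}$.

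Every remaining pair $(f,g)$ is a move from exactly $\sN'=\prod_{j<d}\binom{n_j-2}{\ell-1}$ states, and every move arises in this way. Counting moves in expectation gives $\sN\ell K^2\le\sN'\Xi$. View states as subsets of $V$, so that a move from $S$ to $S'$ satisfies $S\triangle S'=\bar f\triangle\bar g$. The remaining terms of \eqref{eq:CS} then sum to
\[
\frac1{\sN'}\sum_{S,S'}M_{SS'}\,y_{S\triangle S'}\le\frac{\sN\spn{M'}+\|M''\|_1}{\sN'},
\]
because $(y_{S\triangle S'})$ is positive semidefinite with unit diagonal. The right side does not depend on $\cW$. By Theorem~\ref{thm:kik} with $u=0$, its expectation is at most $C_d\sN\ell K^{3/2}/\sN'\le C_d\,\Xi K^{-1/2}$. We conclude that
\[
\E\|\cZ\|_{\cK_\ell}^2\le(\rho n_*)^2\Big(\frac{n_{\max}}{\rho n_*}+\frac d{n_{\min}}+C_dK^{-1/2}\Big),
\]
and the claim follows by taking square roots. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

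We adapt the conditioning argument of \cite{EGV2}. Schramm and Wein \cite[Sections~2.3 and~2.5]{SW} proved the following bound for Bernoulli observations that are conditionally independent given their means $\cX_\bi\in[\tau_0,\tau_1]\subset(0,1)$. Every polynomial $f$ of degree at most $D$ satisfies
\[
\E(f(\cY)-x)^2\ge\E x^2-\sum_{|\beta|\le D}\frac{\operatorname{cum}(x,(\cX_\bi)_{\bi\in\beta})^2}{(\tau_0(1-\tau_1))^{|\beta|}}.
\]
Here $\beta$ ranges over sets of cells and $\operatorname{cum}$ denotes the joint cumulant. It does not matter whether $x$ is a function of $\cX$, since replacing $x$ by $\E(x\mid\cX)$ changes neither $\E[xf(\cY)]$ nor the cumulants.

Write $\cX=\rho(2+\chi)/3$ and $\kappa_\beta=\operatorname{cum}(x,(\chi_\bi)_{\bi\in\beta})$. Take $\tau_0=\rho/3$ and $\tau_1=1/2$. The empty set contributes $(\E x)^2$, so it suffices to prove that
\begin{equation}\label{eq:cumsum}
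\sum_{1\le|\beta|\le D}\rho^{|\beta|}\kappa_\beta^2\le\frac1n.
\end{equation}

View $\beta$ as a hypergraph on $V$, and call the two vertices that define $x$ the \emph{roots}. Conditioning on the labels in the law of total cumulance gives
\begin{equation}\label{eq:total}
\kappa_\beta=\sum_\pi\Big(\prod_{b\in\pi}c_{|b|}\Big)\operatorname{cum}\big(x,(U_b)_{b\in\pi}\big).
\end{equation}
Here $\pi$ ranges over partitions of $\beta$, and $c_j$ is the $j$th cumulant of a uniform sign. The variable $U_b$ is the product of all $\sigma$-labels of the cells in $b$ if these cells have the same tuple of $a$-labels, and is zero otherwise. Only partitions into even blocks contribute. Hence we may assume that $|\beta|=2L$ and $|\pi|\le L$.

Suppose that $\kappa_\beta\ne0$. Then $\beta$ covers both roots, since otherwise $x$ is independent of $(\chi_\bi)_{\bi\in\beta}$. Every other vertex has even degree, as is seen by flipping its $\sigma$-label. Thus $\beta$ covers at most $L+1$ vertices of mode $1$ and at most $L$ vertices of each other mode. Write the number of covered vertices as $v=dL+1-g$, where $0\le g\le dL$.

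Given $\pi$, form a graph $\Gamma$ on the covered vertices as follows. Join the two roots, and join any two vertices of the same mode that are covered by a common block. The cumulant in \eqref{eq:total} vanishes unless $\Gamma$ becomes connected after adding, for each block, $d-1$ edges that link the vertices of one of its cells. Indeed, its arguments otherwise split into two independent families. So we may assume that $\Gamma$ has at most $1+(d-1)L$ components. Its rank, meaning the size of a spanning forest, is then at least $L-g$.

A product of some of the variables $x,U_b$ is bounded by one, and it vanishes unless the $a$-labels agree along the corresponding edges of $\Gamma$. This event has probability $(r/2)^{-j}$, where $j$ is the rank of those edges. Rank is subadditive, so each product of moments in the moment--cumulant formula is at most $(r/2)^{-(L-g)}$ in absolute value. For $j$ variables, the absolute coefficients in that formula sum to at most $j^j$. In particular, $|c_j|\le j^j$. Since there are at most $(2L)^{2L}$ partitions $\pi$,
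\[
|\kappa_\beta|\le(2L)^{6L}(r/2)^{-(L-g)}.
\]

For given $L$ and $g$, there are at most $(dn)^{v-2}v^{2dL}$ choices of $\beta$. As $2L\le D$, the sum in \eqref{eq:cumsum} is at most
\[
\frac1n\sum_{L\ge1}\Big(\frac{D^{C'}\rho^2n^d}{r^2}\Big)^L\sum_{g=0}^{dL}\Big(\frac{r^2}{4n}\Big)^g
\]
for a constant $C'=C'(d)$. The inner sum is at most $4/3$, because $r\le\sqrt n$. For $C\ge C'/2+1$, the ratio in the outer sum is at most $1/4$, and \eqref{eq:cumsum} follows. Finally, $\Var(x)=(1-1/r)/r\gg1/n$. \qed

\end{document}
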